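# Replacing Subproofs by Gluing Unifiers: A Short Proof of a Theorem of Wernhard and Bibel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard and Bibel showed that non-overlapping subproofs of a condensed detachment proof can be replaced simultaneously, without weakening the proven theorem, if the replacement proves the formula instance needed at each place. Their argument rests on decomposing most general unifiers. We give a direct proof that writes down a single unifier for the modified proof and checks it position by position. It uses no induction and no outside result except the existence of most general unifiers. It also allows a different replacement at each place, and shows that the modified proof has a most general theorem if the original proof and the replacements have one.

## 1 Introduction

Proofs found by automated systems are often far larger than necessary. If a proof is represented as a term, one can try to shorten it by rewriting subterms. For condensed detachment this needs justification, because the formulas of a proof are determined by unification over its whole structure. A change at one place may alter the formulas everywhere else.

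Wernhard and Bibel [6] provide the justification with their Theorem 16, the central technical result of their paper. It says that a replacement only has to prove the formula instance actually used at the place where it is inserted. Their proof traces how the most general unifier changes under the replacement. Is that much information needed? We show that it is not. It suffices to exhibit *some* unifier for the new proof that yields the old theorem, and such a unifier can be read off the hypothesis.

Section 2 places the argument among earlier work, and Sect. 3 supplies the definitions. Section 4 states the replacement theorem and draws its consequences for reducing proof size. Section 5 concludes. All proofs are in Appendix A, where that of the main result, Theorem 5, can be read on its own.

## 2 Relating the Argument to Earlier Proofs

The proof in [6, App. A.2] starts from a lemma of Eder on composing most general unifiers. From this it derives a decomposition lemma for the unifier of a proof term, and then a core lemma whose proof has four parts and more than fifty numbered lines. It relies on idempotence and on restrictions on the variables that occur in unifiers. The journal version [7, Sect. 4.2] keeps the division into a decomposition result and a core lemma. In a more general setting, Wernhard and Zombori [8, Prop. 4] express the most general theorem of a composed proof through those of its parts. This is again a decomposition result. Our argument needs no statement of this kind.

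The underlying idea, grafting one derivation into another at a node with the same formula, is classical. In type theory it is known as the *replacement lemma*; see, e.g., Wright and Felleisen [9]. Condensed detachment corresponds to computing principal types [2,3], so a type-theoretic route to the theorem is also available. One would introduce typing derivations, relate them in both directions to the unifiers used in [6], and then apply closure under substitution and the replacement lemma. We borrow the grafting idea but apply it to the unifiers themselves, where it is a definition by two cases. The second calculus, the translation and both lemmas then become unnecessary. The view of a proof tree as a solution of equations attached to its nodes is also familiar from logic programming [1].

## 3 Condensed Detachment and Its Unifiers

We work in the framework of [6, Sect. 3]. Propositional formulas are first-order terms, with the binary symbol $\mathsf i$ for implication, and the predicate $\mathsf P$ expresses provability.

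**Notation.** Substitutions are written postfix and may have infinite domain. We write $s\succeq t$ if $t$ subsumes $s$, that is, if $s=t\rho$ for some substitution $\rho$. Positions are sequences of positive integers, with $\epsilon$ the root, $p.r$ concatenation, and $\le$ and $<$ the prefix and strict prefix relations. The set of positions of $s$ is $\mathit{Pos}(s)$, and its subterm at $p$ is $s|_p$. Replacing this occurrence by $t$ gives $s[t]_p$. Simultaneously replacing all occurrences of $t$ by $u$ gives $s[t\mapsto u]$.

A *unifier* of a finite set $M$ of pairs of terms is a substitution that equates the two members of each pair. We write $\mathsf{mgu}(M)$ for an arbitrarily chosen most general unifier, if there is one. Robinson's unification theorem [5] is used in the following form.

> **(U)** If $\theta$ is a unifier of $M$, then $\mathsf{mgu}(M)$ is defined and there is a substitution $\lambda$ such that $z\theta=z\,\mathsf{mgu}(M)\,\lambda$ for all variables $z$ occurring in $M$.

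### 3.1 Proof Structures and Pairings

**Definition 1.** (i) A *D-term* is either a *primitive* symbol or a *compound* term $\mathsf D(d_1,d_2)$, where $d_1,d_2$ are D-terms. (ii) For all positions $p$ we have variables $y_p,x^1_p,x^2_p,\ldots$, all pairwise different. We write them uniformly as $v_p$, where $v$ ranges over $y,x^1,x^2,\ldots$. The substitution $\mathsf{shift}_p$ maps each $v_r$ to $v_{p.r}$. (iii) An *axiom assignment* maps primitive D-terms to terms whose variables are among $x^1_\epsilon,x^2_\epsilon,\ldots$.

A primitive D-term names an axiom. The term $\mathsf D(d_1,d_2)$ represents a detachment step whose major premise is proven by $d_1$ and whose minor premise is proven by $d_2$. From now on we fix an arbitrary axiom assignment $\alpha$, defined on all primitive D-terms under consideration, and omit it from the notation.

**Definition 2.** For a D-term $d$ and $p\in\mathit{Pos}(d)$ let

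$$
\mathsf{pairing}(d,p)=
\begin{cases}
\{y_p,\ \alpha(d|_p)\,\mathsf{shift}_p\} & \text{if $p$ is a leaf of $d$,}\\
\{y_{p.1},\ \mathsf i(y_{p.2},y_p)\} & \text{otherwise.}
\end{cases}
$$

Let $E(d)=\{\mathsf{pairing}(d,p)\mid p\in\mathit{Pos}(d)\}$.

The pairing at $p$ contains $y_p$ and depends only on $p$ and the symbol of $d$ at $p$. Both cases of the definition immediately give

$$
\mathsf{pairing}(d,p.r)=\mathsf{pairing}(d|_p,r)\,\mathsf{shift}_p. \tag{S}
$$

### 3.2 In-Place Theorems and Most General Theorems

**Definition 3.** If $E(d)$ has a unifier, the *in-place theorem* (IPT) of $d$ at $p\in\mathit{Pos}(d)$ and the *most general theorem* (MGT) of $d$ are

$$
\mathit{Ipt}(d,p)=\mathsf P(y_p\,\mathsf{mgu}(E(d))),\qquad \mathit{Mgt}(d)=\mathit{Ipt}(d,\epsilon).
$$

Otherwise both are undefined.

The IPT is what a subproof proves in its context, and the MGT of that subproof is what it proves in isolation. The two are related as follows [6, Prop. 10].

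**Proposition 4.** *If $\mathit{Mgt}(d)$ is defined and $p\in\mathit{Pos}(d)$, then $\mathit{Mgt}(d|_p)$ is defined and $\mathit{Ipt}(d,p)\succeq\mathit{Mgt}(d|_p)$.*

## 4 Shortening Proofs by Subproof Replacement

We can now state the main result.

**Theorem 5.** *Let $d,e_1,\ldots,e_n$, where $n\ge0$, be D-terms with defined MGTs. Let $p_1,\ldots,p_n\in\mathit{Pos}(d)$ satisfy $p_i\not\le p_j$ for $i\ne j$, and let $d'=d[e_1]_{p_1}\cdots[e_n]_{p_n}$. Call $q\in\mathit{Pos}(d)$ retained if there is no $i$ with $p_i<q$. Assume that*

$$
\mathit{Ipt}(d,p_i)\succeq\mathit{Mgt}(e_i)\quad\text{for all } i.
$$

*Then $\mathit{Mgt}(d')$ is defined, and there is a substitution $\lambda$ such that*

$$
\mathit{Ipt}(d,q)=\mathit{Ipt}(d',q)\,\lambda\quad\text{for all retained } q.
$$

*In particular, $\mathit{Mgt}(d)\succeq\mathit{Mgt}(d')$.*

For $e_1=\cdots=e_n$, the last assertion is Theorem 16 of [6], and the assertion about retained positions implies the core lemma behind it. Our definedness assumptions are no restriction. By the convention of [6, Def. 4.ii], those results are asserted only when all MGTs involved are defined, including that of $d'$.

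The subsumption precondition is also necessary for the conclusion about retained positions. Each $p_i$ is retained, so that conclusion and Prop. 4 give $\mathit{Ipt}(d,p_i)\succeq\mathit{Ipt}(d',p_i)\succeq\mathit{Mgt}(e_i)$. A stronger precondition, which ignores the context of the subproof, yields Theorem 17 of [6].

**Corollary 6.** *Let $d,e$ be D-terms with defined MGTs and let $p\in\mathit{Pos}(d)$. If $\mathit{Mgt}(d|_p)\succeq\mathit{Mgt}(e)$, then $\mathit{Mgt}(d[e]_p)$ is defined and $\mathit{Mgt}(d)\succeq\mathit{Mgt}(d[e]_p)$.*

To shorten proofs, Wernhard and Bibel combine replacement with the following structural notions.

**Definition 7.** Let $C(d)$ be the set of compound subterms of $d$, and let $C^-(d)=C(d)\setminus\{d\}$. (i) The *compacted size* of $d$ is $\text{c-size}(d)=|C(d)|$. (ii) $\text{sc-size}(d)=\sum_{f\in C(d)}\text{c-size}(f)$. (iii) We write $d\ge_{\mathrm c}e$ if $C^-(d)\supseteq C^-(e)$, and $d>_{\mathrm c}e$ if this inclusion is strict.

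The next statement is Theorem 14 of [6]. We include a condensed form of its counting argument to keep the application self-contained.

**Theorem 8.** *Let $d,e,e'$ be D-terms such that $e$ occurs in $d$, and let $d'=d[e\mapsto e']$. (i) If $e$ is compound and $e\ge_{\mathrm c}e'$, then $\text{c-size}(d)\ge\text{c-size}(d')$. (ii) If $e>_{\mathrm c}e'$, then $\text{sc-size}(d)>\text{sc-size}(d')$.*

Let $d$ and $e'$ have defined MGTs and let $e$ occur in $d$. The step from $d$ to $d[e\mapsto e']$ is a *C-reduction* [6, Def. 18] if $e>_{\mathrm c}e'$ and $\mathit{Ipt}(d,p)\succeq\mathit{Mgt}(e')$ whenever $d|_p=e$. Distinct occurrences of $e$ cannot be nested. Thus, by Theorem 5, the result has a defined MGT, which subsumes that of $d$. By Theorem 8 the compacted size does not grow, and every sequence of C-reductions from $d$ has at most $\text{sc-size}(d)$ steps.

## 5 Conclusion

A subproof at position $p$ shares only one variable, $y_p$, with the pairings outside it. Unifiers for the inside and the outside can therefore be joined as soon as they agree on that variable, and the hypothesis of the replacement theorem provides exactly this agreement. The joined unifier need not be most general, idempotent or restricted in its variables, so none of these properties has to be tracked.

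## Appendix A. Proofs and an Example

### A.1 Material for Section 3

**Proof of Proposition 4.** Let $\sigma=\mathsf{mgu}(E(d))$. By (S), the substitution $\mathsf{shift}_p\,\sigma$ unifies $E(d|_p)$. It maps $y_\epsilon$ to $y_p\sigma$, so (U) gives the claim. ∎

### A.2 Material for Section 4

**Proof of Theorem 5.** Let $\sigma=\mathsf{mgu}(E(d))$. By assumption, each $\mathsf{mgu}(E(e_i))$ has an instance $\tau_i$ with $y_\epsilon\tau_i=y_{p_i}\sigma$. As an instance of a unifier, $\tau_i$ unifies $E(e_i)$. No position has two different $p_i$ as prefixes, so we can define $\theta$ by

$$
v_q\theta=
\begin{cases}
v_r\tau_i & \text{if } q=p_i.r \text{ for some } i \text{ and } r,\\
v_q\sigma & \text{otherwise.}
\end{cases}
$$

Then

$$
y_q\theta=y_q\sigma\quad\text{for all retained } q, \tag{1}
$$

by the choice of $\tau_i$ if $q=p_i$, and by the second case of the definition otherwise.

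We check that $\theta$ unifies the pairing at each $q\in\mathit{Pos}(d')$.

1. *Case $q=p_i.r$.* By (S), the pairing is $\mathsf{pairing}(e_i,r)\,\mathsf{shift}_{p_i}$. Applying $\theta$ gives $\mathsf{pairing}(e_i,r)\,\tau_i$, whose two members are equal.

2. *Case no $p_i$ is a prefix of $q$.* Then $d$ and $d'$ have the same symbol at $q$, so the pairing is $\mathsf{pairing}(d,q)$, which $\sigma$ unifies. It remains to see that $\theta$ agrees with $\sigma$ on its variables. For a leaf this holds by definition, since they all have subscript $q$. For an inner position it holds by (1), since $q$, $q.1$ and $q.2$ are retained.

Hence $\theta$ unifies $E(d')$. By (U), $\mathsf{mgu}(E(d'))$ is defined, and by (U) and (1) there is a $\lambda$ such that

$$
y_q\sigma=y_q\theta=y_q\,\mathsf{mgu}(E(d'))\,\lambda\quad\text{for all retained } q.
$$

This is the claim about IPTs. The root is retained, which gives the claim about MGTs. ∎

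The following example illustrates the construction. It uses the notation of Łukasiewicz [4], with $Cst$ for $\mathsf i(s,t)$ and variables $a,b,c$.

**Example 9.** Let the axioms $1,2,3$ be, up to the names of variables, $CCaCbcCCabCac$, $CaCba$ and $Caa$. Let $d=\mathsf D(\mathsf D(1,2),3)$, $p_1=1$ and $e_1=3$. The MGT of $d|_1$ is $\mathsf P(CCabCaa)$, which axiom 3 does not subsume. The IPT at that position is $\mathsf P(CCaaCaa)$, which it does subsume. For $d'=\mathsf D(3,3)$ we have

$$
E(d')=\big\{\{y_1,\mathsf i(y_2,y_\epsilon)\},\ \{y_1,\mathsf i(x^1_1,x^1_1)\},\ \{y_2,\mathsf i(x^1_2,x^1_2)\}\big\}.
$$

The unifier $\theta$ takes $y_\epsilon\mapsto Caa$, $y_2\mapsto Caa$ and $x^1_2\mapsto a$ from $\sigma$. It takes $y_1\mapsto CCaaCaa$ and $x^1_1\mapsto Caa$ from $\tau_1$.

**Proof of Corollary 6.** Proposition 4 gives $\mathit{Ipt}(d,p)\succeq\mathit{Mgt}(d|_p)\succeq\mathit{Mgt}(e)$. Apply Theorem 5 with $n=1$. ∎

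**Proof of Theorem 8.** In both parts $e$ is compound and $C^-(e')\subseteq C^-(e)$. Write $f^*$ for $f[e\mapsto e']$. We show by induction on the D-term $f$ that

$$
C(f^*)\subseteq\{g^*\mid g\in C(f)\}. \tag{2}
$$

If $f$ is primitive, both sides are empty. If $f=e$, a member of $C(e')$ is either $e'=e^*$ or some $g\in C^-(e)$. Such a $g$ does not contain $e$, so $g=g^*$. If $f=\mathsf D(f_1,f_2)\ne e$, then $C(f^*)=\{f^*\}\cup C(f_1^*)\cup C(f_2^*)$, and the induction hypothesis applies.

By (2), $\text{c-size}(f^*)\le\text{c-size}(f)$ for every $f$, which proves (i). If $e>_{\mathrm c}e'$, this inequality is strict for $f=e$, because

$$
\text{c-size}(e')\le1+|C^-(e')|<1+|C^-(e)|=\text{c-size}(e).
$$

Since $e\in C(d)$, another application of (2) proves (ii):

$$
\text{sc-size}(d^*)\le\sum_{g\in C(d)}\text{c-size}(g^*)<\sum_{g\in C(d)}\text{c-size}(g)=\text{sc-size}(d).\qquad ∎
$$
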